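# Interpolation for comparative plausibility and conditionals: a classification of the centered non-iterative logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which logics of comparative plausibility over centered neighbourhood models, axiomatised without nested modalities, have Craig interpolation. There are continuum many such logics, and exactly nine consistent ones have the property. These nine have uniform interpolation, while the other consistent ones lack even deductive interpolation. Four of the nine are degenerate. The other five are the centered logic of Dalmonte and Girlando, centered preferential conditional logic, Lewis' VC under two readings of the operator, and Stalnaker's C2. Without centering, we show that exactly three non-iterative logics between the basic neighbourhood logic and Lewis' V have interpolation, and likewise exactly three between preferential conditional logic and V.

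## 1 Introduction

Lewis [12] analysed counterfactuals by means of an operator $A\preccurlyeq B$, saying that $A$ is at least as plausible as $B$. His semantics orders the worlds totally, allowing ties. Stalnaker [20] excludes ties, while the preferential semantics of Burgess [2] allows incomparable worlds. Dalmonte and Girlando [3] go further and interpret $\preccurlyeq$ over arbitrary neighbourhood models. They propose the resulting logic $\mathsf N_\preccurlyeq$ as the basis of a general theory of comparative plausibility.

In such a theory one can ask whether the familiar systems are special, or merely the ones that happen to have been studied. Many other postulates are available, for instance those between preferential and rational consequence [10]. A classical test is interpolation. Maksimova [14] showed that exactly seven consistent superintuitionistic logics pass it, and her classification above $\mathsf{S4}$ was recently completed in [17]. For conditional logics, interpolation has been studied system by system. Lellmann and Pattinson [11] proved it for several of Lewis' logics, and [1] contains positive and negative results for weaker systems. Lattices of conditional logics are investigated in [16], with respect to Post completeness.

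We give a classification in the style of Maksimova. It concerns *non-iterative* logics, that is, those axiomatised without nested modalities, and its main case assumes *centering*: each world is strictly more plausible, from its own point of view, than all others.

- Of the continuum many consistent centered non-iterative extensions of $\mathsf N_\preccurlyeq$, exactly nine have interpolation (Theorem 6.1). Apart from four logics that never rank one non-actual world above another, they are the logics of the four semantics above, with Lewis' logic occurring twice.
- If a non-iterative extension of $\mathsf N_\preccurlyeq$ has interpolation, then adding centering yields one of these nine logics or the inconsistent logic (Theorem 6.1).
- Exactly three non-iterative logics between $\mathsf N_\preccurlyeq$ and Lewis' $\mathsf V_\preccurlyeq$ have interpolation. The same holds between preferential conditional logic $\mathsf{PCL}$ and the conditional form of $\mathsf V$ (Theorem 6.4).

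The main contribution is that these lists are exhaustive.

We first describe neighbourhood models locally (Sec. 2) and match non-iterative logics with classes of finite structures (Sec. 3). We then reduce interpolation to amalgamation (Sec. 4). This step adapts the one-step criterion of Seifan, Schröder and Pattinson [19] from rank-1 to non-iterative logics. The core of the paper is the classification of amalgamation classes (Sec. 5), from which the results follow (Sec. 6).

## 2 Neighbourhood semantics

Formulas are given by $A::=p\mid\bot\mid A\to A\mid A\preccurlyeq A$. We abbreviate
$$\Box A:=\bot\preccurlyeq\neg A,\qquad \Box^+A:=A\wedge\Box A,\qquad A>B:=(A\wedge B)\preccurlyeq A.$$
A formula is *flat* if its modal depth is at most one.

As in [3], a *neighbourhood model* $\langle W,N,V\rangle$ assigns to each world $w$ a family $N(w)$ of non-empty sets of worlds. We have $w\Vdash A\preccurlyeq B$ iff every $\alpha\in N(w)$ containing a $B$-world contains an $A$-world. Closing $N(w)$ under unions does not affect truth, which suggests the following notion.

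**Definition 2.1** A *space* is a finite set $X$ with a union-closed family of *open* subsets that contains $\emptyset$ and $X$. For $a,b\subseteq X$, we write $b\le a$ if every open set meeting $b$ meets $a$. A *reduction* $f:X\to Y$ is a partial surjection such that the open sets of $Y$ are exactly the images of those of $X$. We then call $Y$ a *reduct* of $X$. If $f$ is total, it is a *quotient map* and $Y$ is a *quotient*.

We identify points with singletons. The relation $\le$ is a preorder extending inclusion, and $b\cup c\le a$ iff $b\le a$ and $c\le a$. We write $<$, $\sim$ and $\parallel$ for its strict part, equivalence and incomparability. A set $a$ *spans* if $X\le a$.

A set $\alpha$ is open iff $x\not\le X\setminus\alpha$ for all $x\in\alpha$, so $\le$ determines the space. Hence a partial surjection is a reduction iff taking preimages preserves and reflects $\le$. Any disjoint non-empty subsets of $X$ *induce* a reduct having these sets as its points. It is a quotient if the sets cover $X$.

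We need the following spaces.

- The *sum* $X+Y$ is the disjoint union, with open sets $\alpha\cup\beta$ for $\alpha$ open in $X$ and $\beta$ open in $Y$. In the *ordinal sum* $X\oplus Y$, the open sets are instead the sets $\alpha$ and $X\cup\beta$.
- The *discrete* space $D_n$ has $n$ points and all subsets open. The *indiscrete* space $I_n$ has only the trivial open sets. We write $1$ for $D_1$.
- Let $X_1,\dots,X_k$ be an ordered partition into *layers*. The *nested* space with these layers has open sets $X_1\cup\dots\cup X_j$. The *ranked* space has open sets $X_1\cup\dots\cup X_{j-1}\cup s$, with $s\subseteq X_j$. With $n$ singleton layers, both give the *linear* space $L_n$.
- Let $\sigma_1,\dots,\sigma_k$ be lists, each enumerating $X$. The open sets of the *antimatroid* $[\sigma_1;\dots;\sigma_k]$ are the unions of initial segments. Thus $x\le a$ iff in every list some point of $a$ occurs no later than $x$.

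The two-point spaces are $D_2$, $I_2$ and $L_2$. Ranked spaces are antimatroids. The classes of discrete, indiscrete, nested, ranked and linear spaces, and of antimatroids, are closed under reducts: apply the map to the layers or lists and delete repeated occurrences. The next lemma is standard [5].

**Lemma 2.2** *A space is an antimatroid iff it satisfies anti-exchange: there are no set $c$ and distinct points $x,y\not\le c$ with $x\le c\cup y$ and $y\le c\cup x$. In an antimatroid, every maximal chain of open sets consists of the initial segments of a list, called a basic list.*

*Proof.* In an antimatroid with $x\not\le c$, take a list in which $x$ precedes all of $c$. The earlier of $x,y$ in that list violates its inequality.

Now assume anti-exchange, and let $\alpha\subset\beta$ be consecutive in a maximal chain. An open subset of $\beta$ meeting $\beta\setminus\alpha$ contains all of $\beta\setminus\alpha$. So two distinct points of $\beta\setminus\alpha$ would violate anti-exchange with $c=X\setminus\beta$. Hence maximal chains come from lists, and these lists generate the space. ∎

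**Definition 2.3** A *local frame* $\mathbf P$ consists of a space $X$, its *support*, and a point $o$, its *origin*, which need not belong to $X$. Its carrier is $P=X\cup\{o\}$. A *morphism* is a surjection of carriers that preserves the origin and maps the family of open sets onto the family of open sets.

The relation $\le$ extends to subsets of $P$ by the same definition. Any function on $P$ is a morphism onto a unique local frame, its *image*.

A world $w$ of a finite model has a local frame $\mathbf P_w$, with origin $w$ and with the unions of members of $N(w)$ as open sets. We specify finite models by giving these frames. By induction on formulas, a map $f$ between models preserves truth if it preserves the relevant variables and restricts to morphisms $\mathbf P_w\to\mathbf P_{f(w)}$. A flat formula is *valid* in a local frame if it holds at the origin under every valuation. Validity passes to images.

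For a space $X$, let $X^\circ$ be the local frame with support $X$ and origin outside $X$. Let $X^\bullet$ have origin $o$ and support $\{o\}\oplus X$. The frames $X^\bullet$ are called *centered*. Morphisms $X^\circ\to Y^\circ$ correspond to quotient maps $X\to Y$. Morphisms $X^\bullet\to Y^\bullet$ correspond to reductions, where "undefined" means "sent to $o$".

## 3 Axiom systems

**Definition 3.1** A *logic* is a set of formulas containing the tautologies and
$$\mathsf{tr}:\ (A\preccurlyeq B)\wedge(B\preccurlyeq C)\to(A\preccurlyeq C),\qquad \mathsf{or}:\ (A\preccurlyeq B)\wedge(A\preccurlyeq C)\to(A\preccurlyeq B\vee C),$$
and closed under substitution, modus ponens and the rule $\mathsf{cpr}$: from $A\to B$ infer $B\preccurlyeq A$. The least logic is $\mathsf N_\preccurlyeq$. A logic is *non-iterative* if it is $\mathsf N_\preccurlyeq+\Gamma$ for a set $\Gamma$ of flat formulas. It is *centered* if it contains
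$$\mathsf t:\ (\bot\preccurlyeq A)\to\neg A,\qquad \mathsf w:\ A\to(A\preccurlyeq\top),\qquad \mathsf c:\ (A\preccurlyeq\top)\to A.$$
The least centered logic is $\mathsf{NC}_\preccurlyeq$.

We also use the following axioms, where $k\ge1$.

| Name | Axiom | Condition |
|---|---|---|
| $\mathsf{co}$ | $(A\preccurlyeq B)\vee(B\preccurlyeq A)$ | support nested |
| $\mathsf{min}$ | $(A\vee B\preccurlyeq\top)\to(A\preccurlyeq\top)\vee(B\preccurlyeq\top)$ | support empty or $I_k\oplus Y$ |
| $\mathsf{and}$ | $(A\preccurlyeq B)\wedge(B\preccurlyeq A)\to(A\wedge B\preccurlyeq A)$ | support an antimatroid |
| $\mathsf{cv}$ | $(A>C)\wedge\neg(A>\neg B)\to(A\wedge B>C)$ | given $\mathsf{and}$: support ranked |
| $\mathsf{pres}$ | $(\top>C)\wedge\neg(\top>\neg B)\to(B>C)$ | given $\mathsf{and}$: support empty or $D_k\oplus Y$ |
| $\mathsf{dis}$ | $\neg A\wedge(A\preccurlyeq B)\to\Box(B\to A)$ | on $X^\bullet$: $X$ discrete |
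| $\mathsf{ind}$ | $\neg B\wedge\neg\Box\neg A\to(A\preccurlyeq B)$ | on $X^\bullet$: $X$ indiscrete |
| $\mathsf{triv}$ | $A\to\Box A$ | on $X^\bullet$: $X$ empty |

**Lemma 3.2** *A local frame validates $\mathsf t,\mathsf w,\mathsf c$ iff it is centered. It validates an axiom of the table iff it satisfies the stated condition.*

*Proof.* The axioms $\mathsf t,\mathsf w,\mathsf c$ say respectively that $o$ lies in the support, that $o$ lies in every non-empty open set, and that $\{o\}$ is open. The cases $\mathsf{co}$, $\mathsf{dis}$, $\mathsf{ind}$ and $\mathsf{triv}$ follow directly from the truth clause.

($\mathsf{min}$) If there is a least non-empty open set, then a set spans iff it meets this set. If there are two minimal ones, their complements do not span, but the union of the complements does.

($\mathsf{and}$) In an antimatroid, equivalent non-empty sets $a,b$ have the same first point in each list, so $a\le a\cap b$. A failure of anti-exchange refutes the axiom with $c\cup x$ and $c\cup y$.

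($\mathsf{cv}$) Let $e(a)$ be the set of points that come first among $a$ in some list. Then $A>B$ says that $e$ of the extension of $A$ consists of $B$-points. Also $e$ determines $\le$, since for $x\notin a$ we have $x\le a$ iff $x\notin e(a\cup x)$. The axiom says that $e(a\cap b)=e(a)\cap b$ whenever the right side is non-empty. In a ranked space, $e(a)$ is the intersection of $a$ with the first layer it meets, so the axiom holds. Conversely, the axiom yields this description of $e$ for the layers $X_1=e(X)$, $X_2=e(X\setminus X_1)$, and so on.

($\mathsf{pres}$) This is the instance $a=X$. It says that $x\le t$ for all $t\in e(X)$ and $x\notin e(X)$, and $e(X)$ is the set of open points. ∎

For a class $\mathcal C$ of local frames, a *$\mathcal C$-model* is a finite model whose local frames all belong to $\mathcal C$. The next theorem is a version of Lewis' completeness theorem for non-iterative logics [13].

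**Theorem 3.3 (Completeness)** *Let $\Lambda=\mathsf N_\preccurlyeq+\Gamma$ with $\Gamma$ flat, and let $\mathcal C_\Lambda$ be the class of local frames validating $\Gamma$. Then $\Lambda$ is the set of formulas valid in all $\mathcal C_\Lambda$-models. The assignment $\Lambda\mapsto\mathcal C_\Lambda$ is well defined, and is a dual order isomorphism from the non-iterative logics onto the classes closed under images.*

*Proof.* Soundness is immediate. Let $A\notin\Lambda$ have depth $n$. Modulo $\Lambda$, the formulas of depth at most $n$ in the variables of $A$ form a finite Boolean algebra. Let $W$ be its set of atoms, and let $\chi_s$ be the disjunction of $s\subseteq W$. For each $w\in W$, choose a maximal $\Lambda$-consistent set $\Phi_w$ containing $\chi_w$, and put
$$\mathrm{cl}_w(s)=\{v\mid(\chi_s\preccurlyeq\chi_v)\in\Phi_w\}.$$
By $\mathsf{cpr}$, $\mathsf{tr}$ and $\mathsf{or}$, this is a closure operator, and $(\chi_s\preccurlyeq\chi_t)\in\Phi_w$ iff $t\subseteq\mathrm{cl}_w(s)$. Let $N(w)$ consist of the non-empty complements of closed sets. Then the last condition is equivalent to $t\le s$ at $w$.

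Consequently, a flat formula $G$ holds at $w$ under the valuation $p_i\mapsto s_i$ iff $G(\chi_{s_1},\chi_{s_2},\dots)\in\Phi_w$. Hence $\mathbf P_w\in\mathcal C_\Lambda$. With the canonical valuation, induction shows that a subformula of $A$ holds at $w$ iff it belongs to $\Phi_w$. So the model refutes $A$.

For a local frame $\mathbf P$, take variables $q_x$ for $x\in P$, and write $q_a=\bigvee_{x\in a}q_x$. In the style of Jankov and Fine, let
$$\delta_{\mathbf P}=q_o\wedge\Box^+(\text{exactly one }q_x)\wedge\bigwedge_{b\le a}(q_a\preccurlyeq q_b)\wedge\bigwedge_{b\not\le a}\neg(q_a\preccurlyeq q_b).$$
This holds at the origin of $\mathbf Q$ iff the valuation describes a morphism $\mathbf Q\to\mathbf P$. So a class $\mathcal C$ closed under images is defined by $\{\neg\delta_{\mathbf P}\mid\mathbf P\notin\mathcal C\}$.

Finally, every $\mathbf P\in\mathcal C_\Lambda$ occurs in a $\mathcal C_\Lambda$-model: give each point other than $o$ a copy of the one-point image of $\mathbf P$. Thus $\mathbf P\in\mathcal C_\Lambda$ iff $\neg\delta_{\mathbf P}\notin\Lambda$, and the remaining claims follow. ∎

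Lewis' logics are $\mathsf V_\preccurlyeq=\mathsf N_\preccurlyeq+\mathsf{co}$ and $\mathsf{VC}_\preccurlyeq=\mathsf{NC}_\preccurlyeq+\mathsf{co}$ [3]. The standard conditional logics are also extensions of $\mathsf N_\preccurlyeq$. We define them by their usual finite models [2,6,12]. Each world $w$ carries a partial order on some set of worlds, and the primitive conditional $A>B$ holds at $w$ if all minimal $A$-worlds satisfy $B$. Arbitrary orders give $\mathsf{PCL}$, and ranked orders give $\mathsf V$. If $w$ must be the least element of its order, then arbitrary, ranked and linear orders give $\mathsf{PC}$, $\mathsf{VC}$ and $\mathsf{C2}$.

The following observation combines the ordering of formulas in [9] with the link between preferential reasoning and convex geometries [15].

**Proposition 3.4** *Under the definitions $A>B:=(A\wedge B)\preccurlyeq A$ and $A\preccurlyeq B:=(A\vee B)>A$,*
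$$\mathsf{PCL}=\mathsf N_\preccurlyeq+\mathsf{and},\quad \mathsf V=\mathsf{PCL}+\mathsf{cv},\quad \mathsf{PC}=\mathsf{NC}_\preccurlyeq+\mathsf{and},\quad \mathsf{VC}=\mathsf{PC}+\mathsf{cv},\quad \mathsf{C2}=\mathsf{PC}+\mathsf{co}.$$

*Proof.* The definitions are mutually inverse up to equivalence. The down-sets of a partial order form the antimatroid generated by its linear extensions, in which $e(a)=\min a$. Ranked and linear orders give exactly the ranked and linear spaces.

Conversely, take a finite model with antimatroid supports, each generated by $k$ lists. Use the worlds $W\times\{1,\dots,k\}$. If $w$ has support $[\sigma_1;\dots;\sigma_k]$, give $(w,i)$ the disjoint union of the chains $\sigma_j\times\{j\}$. In the centered case, replace the first elements of these chains by the single element $(w,i)$. The projection onto $W$ preserves truth. Now apply Lemma 3.2 and Theorem 3.3. ∎

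The translations preserve variables and depth. We may therefore treat the extensions of $\mathsf{PCL}$ closed under substitution, modus ponens and replacement of equivalents as logics in our sense. Note that $\mathsf V$ and $\mathsf V_\preccurlyeq$ are different extensions of $\mathsf N_\preccurlyeq$: two worlds of the same layer are incomparable in the first and equivalent in the second.

**Proposition 3.5** *Each of the intervals $[\mathsf N_\preccurlyeq,\mathsf V_\preccurlyeq]$, $[\mathsf{PCL},\mathsf V]$ and $[\mathsf{PC},\mathsf{VC}]$ contains continuum many non-iterative logics.*

*Proof.* For $n\ge4$, let $X_n$ consist of the vertices of an $n$-cycle and a further point $t$. Its open sets are all sets of vertices, together with the complements in $X_n$ of subsets of edges. Anti-exchange holds because every vertex is open. For a set $a$ of vertices, $t\not\le a$ iff $a$ is included in an edge. So $X_n$ is neither nested nor ranked.

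A reduction $X_n\to X_m$ sends no vertex to $t$, since $t$ is not open. Hence the preimage of $t$ is $t$, and the preimage of each edge is included in an edge. This yields an $m$-cycle inside the $n$-cycle, so $m=n$. Adding the images of the frames $X_n^\bullet$, for $n\in J$, to the class of the upper endpoint therefore gives different logics for different sets $J$. ∎

## 4 Interpolation and amalgamation

**Definition 4.1** A logic $\Lambda$ has *Craig interpolation* if, whenever $A\to B\in\Lambda$, there is $E$ in the common variables with $A\to E,\ E\to B\in\Lambda$. It has *uniform interpolation* if $E$ can be chosen to depend only on $A$ and the set of common variables. *Deductive interpolation* is the analogue of Craig interpolation for $A\vdash_\Lambda B$, that is, derivability of $B$ from $A$ and $\Lambda$ by modus ponens and $\mathsf{cpr}$.

An *amalgam* of maps $f_i:\mathbf P_i\to\mathbf P$ ($i=1,2$) is a pair of maps $g_i:\mathbf Q\to\mathbf P_i$ with $f_1g_1=f_2g_2$. A class of local frames has *amalgamation* if any two of its morphisms with a common target have an amalgam in the class.

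**Theorem 4.2** *For a non-iterative logic $\Lambda$, uniform, Craig and deductive interpolation are each equivalent to amalgamation for $\mathcal C_\Lambda$.*

*Proof.* Uniform interpolation implies Craig interpolation. Since $\Box$ is normal and $\Box(A\to B)\to(B\preccurlyeq A)$ is valid, we have $A\vdash_\Lambda B$ iff $(\Box^+)^nA\to B\in\Lambda$ for some $n$. Hence Craig interpolation implies deductive interpolation.

*Deductive interpolation implies amalgamation.* Let $f_i:\mathbf P_i\to\mathbf P$ be morphisms in $\mathcal C_\Lambda$. For $y\in f_i^{-1}(o)$, let $\tau_y$ exchange $y$ with the origin of $\mathbf P_i$, so that $f_i\tau_y=f_i$.

Define a model $M_i$ on $P_i$. Give each $y\in f_i^{-1}(o)$ the frame $\tau_y\mathbf P_i$, and every other point a copy of the one-point image of $\mathbf P$. Let $q^i_y$ hold exactly at $y$, and $p_x$ exactly on $f_i^{-1}(x)$. Define $M$ on $P$ in the same way from the identity map. These are $\mathcal C_\Lambda$-models, and the surjections $f_i:M_i\to M$ preserve formulas in the variables $p_x$. The formula
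$$H_i=\Box^+\bigwedge_{x\in P}\Big(p_x\leftrightarrow\bigvee_{f_i(y)=x}q^i_y\Big)\ \wedge\ \Big(p_o\to\bigvee_{f_i(y)=o}\delta_{\tau_y\mathbf P_i}(\vec q^{\,i})\Big)$$
is valid in $M_i$.

Suppose $H_1\vdash_\Lambda H_2\to\neg p_o$. An interpolant would be valid in $M_1$, hence in $M$, hence in $M_2$. Then $\neg p_o$ would be valid in $M_2$, which is false.

So some world $w$ of a $\mathcal C_\Lambda$-model satisfies $H_1\wedge H_2\wedge p_o$. The valuation describes morphisms $h_i:\mathbf P_w\to\tau_{y_i}\mathbf P_i$ with $f_1h_1=f_2h_2$. The maps $\tau_{y_i}h_i$ form an amalgam.

*Amalgamation implies uniform interpolation.* We use a layered product, as in [19,21]. Let $A$ have depth $n$, and partition its variables into those kept, $\Pi$, and those dropped, $\Theta$. Let $E$ be the conjunction of the consequences of $A$ of depth at most $n$ in $\Pi$. There are finitely many of these up to equivalence. Write $u\equiv_kv$ if $u$ and $v$ agree on the $\Pi$-formulas of depth at most $k$.

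Suppose that $B$ has no variable from $\Theta$, and that $M_2,w_2\Vdash E\wedge\neg B$ for a $\mathcal C_\Lambda$-model $M_2$. By the choice of $E$, there is a $\mathcal C_\Lambda$-model with $M_1,w_1\Vdash A$ and $w_1\equiv_nw_2$. We define a model on $W_1\times W_2$, evaluating $\Theta$ in the first coordinate and all other variables in the second.

Given $(u,v)$, let $k$ be the largest number with $1\le k\le n$ and $u\equiv_kv$. If there is none, give $(u,v)$ the image of $\mathbf P_v$ under $v'\mapsto(u,v')$. Otherwise, map the points of $\mathbf P_u$ and $\mathbf P_v$ to their $\equiv_{k-1}$-classes. The two images coincide, because $\le$ between sets of classes is expressed by formulas of depth at most $k$. Take an amalgam $g_1,g_2$ of these two morphisms, and give $(u,v)$ its image under $(g_1,g_2)$.

The result is a $\mathcal C_\Lambda$-model, and the second projection preserves formulas without variables from $\Theta$. By induction on $j\le n$, if $u\equiv_jv$, then $(u,v)$ and $u$ agree on the formulas of depth at most $j$ in $\Pi\cup\Theta$. Indeed, for $j\ge1$ the first projection is a morphism on the frame of $(u,v)$, and all points $(u',v')$ of that frame satisfy $u'\equiv_{j-1}v'$. Thus $(w_1,w_2)\Vdash A\wedge\neg B$. So $A\to B\in\Lambda$ implies $E\to B\in\Lambda$. ∎

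From now on we simply speak of *interpolation*.

## 5 Amalgamation classes of spaces

**Definition 5.1** A *total class* is a class of non-empty spaces, closed under quotients, in which any two quotient maps with a common target have an amalgam by quotient maps. A *splitting class* is a non-empty class of spaces, closed under reducts, in which any reduction and any quotient map with a common target have an amalgam by reductions.

The non-empty members of a splitting class form a total class. Indeed, the reductions amalgamating two quotient maps have the same domain, and we can restrict to it.

We use amalgamation as follows. Let $\mathcal K$ be a splitting class, let disjoint non-empty sets $a_x\subseteq Y\in\mathcal K$ induce $X$, and let $Z\to X$ be a quotient map with $Z\in\mathcal K$. Replace $Y$ by an amalgam, and replace every set or point named so far by its preimage. This preserves unions, intersections, non-emptiness, $\le$ and $\not\le$. Each $a_x$ is now partitioned, and the pieces induce $Z$. We say that we have *split* the sets according to $Z$. In a total class we may do the same when the $a_x$ cover $Y$, and then spanning is preserved too.

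We also record a criterion. With $x_{n+1}=\emptyset$, disjoint non-empty sets $u,x_1,\dots,x_n$ induce $1+L_n$ iff
$$x_n\le\dots\le x_1,\qquad u\not\le x_1,\qquad x_i\not\le u\cup x_{i+1}\quad(1\le i\le n).\tag{1}$$
In an antimatroid, anti-exchange reduces the last condition to $x_n\not\le u$.

We begin with three lemmas on total classes.

**Lemma 5.2** *Let $\mathcal K$ be a total class.*

*(i) If $X+1,\ 1+Z\in\mathcal K$ with $X,Z$ non-empty, then $X+Z\in\mathcal K$.*

*(ii) If $D_3\in\mathcal K$, then $D_n\in\mathcal K$ for all $n\geq 1$.*

*(iii) If $\mathcal K$ contains $D_3$ and all $1+L_n$, it contains all non-empty antimatroids.*

*Proof.* (i) Start from $D_2=\{a,b\}$. Split $a$ according to $X+1$, and $b$ according to $1+Z$. Let $x$ be a piece of $a$, and let $s,t$ be unions of pieces of $a,b$ respectively. If $x\le s\cup t$, then $x\le s\cup b$, and so $x\le s$. The same holds with $a$ and $b$ exchanged. Hence the pieces induce $X+Z$.

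(ii) By (i), $D_n\in\mathcal K$ gives $D_{2n-2}\in\mathcal K$ for $n\ge3$. Smaller discrete spaces are quotients.

(iii) By (i), we can replace the points of $D_k$, one at a time, by copies of $L_n$. Every antimatroid is a quotient of such a sum. ∎

**Lemma 5.3** *Let $\mathcal K$ be a total class containing all non-empty nested spaces and a space not of the form $I_k\oplus Z$ with $k\ge1$. Then $\mathcal K$ contains all non-empty spaces.*

*Proof.* We first prove a claim.

(∗) *If $a_1,\dots,a_n$ are non-empty subsets of $Y\in\mathcal K$ whose union spans, then after splitting there is a partition of $Y$ whose $i$-th block is equivalent to $a_i$.*

Split $Y$ according to $I_2$. For each point $x$ of the resulting space, $Y\setminus x$ spans, so $x$ and $Y\setminus x$ induce a nested space. We can therefore split each point in turn into as many equivalent pieces as we wish. In this way we obtain pairwise disjoint sets $a_i'\sim a_i''\sim a_i$ such that the complement $r$ of their union still spans.

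The set $r'=\bigcup_ia_i''$ spans too. Hence exchanging $r$ and $r'$ is an automorphism of the space induced by $a_1',\dots,a_n',r,r'$. Since $r'$ is partitioned into sets equivalent to the $a_i'$, we can split $r$ in the same way, into sets $a_i'''$. The blocks $a_i'\cup a_i''\cup a_i'''$ prove (∗).

By the proof of Lemma 3.2, some member of $\mathcal K$ has non-spanning sets $u,a$ whose union spans. By (∗), we may assume that $u,u',a$ form a partition, with $u'\sim u$. Put $b=u'\cup a$, so that $u<b$. Split $b$ to obtain $u<z_3<z_2<z_1$, and let $x_i=a\cap(z_i\cup\dots\cup z_3)$.

As $z_i\subseteq u'\cup x_i$, we have $u\cup x_i\sim z_i$. It follows that $u,x_1,x_2,x_3$ satisfy the inequalities (1), where $x_1=a$. By (∗), $1+L_3\in\mathcal K$. By Lemma 5.2, $\mathcal K$ contains $L_3+L_3$ and so its quotient $[s\,s'\,u;\ s'\,s\,u]$.

Split $b$ according to this quotient, into non-spanning sets $s,s'$ with $u\le s$ and $u\le s'$. The sets $u\cup u'$, $a\cap s$ and $a\cap s'$ cover the space. The union of any two lies below $s$, $s'$ or $a$, so it does not span. Therefore the three sets are non-empty and induce $D_3$. So $\mathcal K$ contains every non-empty discrete space.

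Finally, given a non-empty space $X$, take the discrete space whose points are the non-empty open sets of $X$. Put $a_x=\{\alpha\mid x\in\alpha\}$. Then $a_x\le\bigcup_{y\in s}a_y$ iff $x\le s$ in $X$. By (∗), $X\in\mathcal K$. ∎

**Lemma 5.4** *Let $\mathcal K$ be a total class of antimatroids containing all non-empty ranked spaces and a space not of the form $D_k\oplus Z$ with $k\ge1$. Then $\mathcal K$ contains all non-empty antimatroids.*

*Proof.* Fix $n\ge2$. Some $Y\in\mathcal K$ has an open point $t$ and a non-open point $x_n$ with $x_n\not\le t$. We have $x_n<Y\setminus x_n$. Split $Y\setminus x_n$ according to the ranked space with layers $\{a,a'\},\{x_2\},\dots,\{x_n\}$.

The set $t$ now includes a non-empty open set, and hence an open point $u$. This point lies in $a\cup a'$, say in $a'$. Put $x_1=(a\cup a')\setminus u$. Then $x_2\le a\subseteq x_1$, $u\not\le x_1$ and $x_n\not\le u$. By (1), $1+L_n\in\mathcal K$. Since $D_3$ is ranked, Lemma 5.2(iii) applies. ∎

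In the next three lemmas, $\mathcal K$ is a splitting class containing $L_2$. Splitting the last point repeatedly according to $L_2$ shows that $\mathcal K$ contains all linear spaces.

We also have an *insertion principle*. Suppose $Z\in\mathcal K$ has a point $y<Z\setminus y$. Then some member of $\mathcal K$ has sets inducing $Z$, and a further non-empty set $z$ disjoint from them, such that $y<z<Z\setminus y$. To see this, split the first and last points of $L_3$ according to the quotient map $Z\to L_2$.

**Lemma 5.5** *If $I_2\notin\mathcal K$, then every member of $\mathcal K$ is an antimatroid.*

*Proof.* Suppose $c,x,y$ violate anti-exchange. As $I_2\notin\mathcal K$, we have $c\ne\emptyset$ and $y<c\cup x$. Insert $z$ with $y<z<c\cup x$. Then $z\le c\cup y$. Also $c\not\le z$, since otherwise $c\cup x\le c\cup y\le z$. So $c,z,y$ induce a space $Z\in\mathcal K$ with
$$y\le z\le c\cup y,\qquad c\parallel y,\qquad c\parallel z.$$
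Merging $y$ and $z$ maps $Z$ onto $D_2$. Hence, whenever $a\parallel b$ are disjoint, we can split $a$ into $a_1,a_2$ with $a_2\le a_1\le a_2\cup b$ and $a_2\parallel b$.

Do this for some such pair $(a,b)$, and then for $(b,a_2)$. The second step gives $b_2\le b_1\le b_2\cup a_2$. Thus $b\le a_2\cup b_2$, and so $a_1\le a_2\cup b_2$. The disjoint sets $a_1\cup b_1$ and $a_2\cup b_2$ are therefore equivalent. They induce $I_2$, a contradiction. ∎

**Lemma 5.6** *If $1+L_2\in\mathcal K$, then $\mathcal K$ contains all antimatroids.*

*Proof.* Given sets satisfying (1), we have $u\parallel x_n$. Splitting $x_n$ according to $1+L_2$ gives (1) for $n+1$. So $\mathcal K$ contains all $1+L_n$. By Lemma 5.2(i), it contains every antimatroid generated by two lists. By Lemma 5.2(iii), it remains to find $D_3$.

Start from $[m\,m'\,z\,b;\ m'\,m\,b\,z]$, in which exchanging $m$ and $m'$ is an automorphism. This space is the quotient of
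$$[m\,a\,m'\,z\,b;\ m'\,m\,b\,a\,z]$$
under $a\mapsto m$. Splitting $m$ accordingly, and $m'$ symmetrically, yields $a\subseteq m$ and $a'\subseteq m'$ with
$$z\le a,\quad b\not\le a,\quad a\not\le m',\qquad\quad z\le a',\quad b\not\le a',\quad a'\not\le m.$$
Since $b\cup a'\le m'$, we get $a\not\le b\cup a'$. Symmetrically, $a'\not\le b\cup a$. If also $b\not\le a\cup a'$, then $a,b,a'$ induce $D_3$.

Otherwise they induce $[a\,b\,a';\ a'\,b\,a]$, which is the quotient of $[a\,b\,x\,a';\ a'\,b\,a\,x]$ under $x\mapsto a$. Splitting $a$ accordingly, and $a'$ symmetrically, yields $x\subseteq a$ and $x'\subseteq a'$ with $x,x'\le b$, $x\not\le a'$ and $x'\not\le a$. Now
$$x\cup x'\le b,\ \ z\not\le b;\qquad x'\cup z\le a',\ \ x\not\le a';\qquad x\cup z\le a,\ \ x'\not\le a.$$
So none of the disjoint sets $x,x',z$ lies below the union of the other two, and they induce $D_3$. ∎

**Lemma 5.7** *If $\mathcal K$ consists of antimatroids and $1+L_2\notin\mathcal K$, then every member of $\mathcal K$ is ranked.*

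*Proof.* Disjoint non-empty sets in an antimatroid are never equivalent. So by (1), any disjoint non-empty sets $x,z,u$ satisfy
$$x<z\ \Longrightarrow\ x<u\ \text{ or }\ u<z.\tag{2}$$
In particular, $<$ is a strict weak order on points, and it arranges them in layers.

It remains to show that if $x\le s$ for a point $x\notin s$, then $x<u$ for some $u\in s$. We have $x<s$. Pass to the reduct on $s\cup x$, and insert $z$ with $x<z<s$. Some point $u$ of the original set $s$ has $u\not\le z$. Then $x<u$ by (2). ∎

**Theorem 5.8 (Classification)** *Every splitting class is one of the following nine: all spaces; the antimatroids; the ranked spaces; the nested spaces; the linear spaces; the discrete spaces; the indiscrete spaces; the spaces with at most one point; the empty space alone.*

*Proof.* If $L_2\in\mathcal K$, then $\mathcal K$ contains all linear spaces. If $I_2\in\mathcal K$, we can replace any point of a member by two equivalent points. If both hold, $\mathcal K$ therefore contains all nested spaces. We distinguish four cases.

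- $D_2\notin\mathcal K$. Any two points of a member are comparable, so all members are nested. Without $L_2$ they have at most one layer, and without $I_2$ their layers are singletons. Hence $\mathcal K$ is the class of nested, linear or indiscrete spaces, or one of the last two classes.

- $D_2,I_2\in\mathcal K$. Doubling a point of $D_2$ gives $u\sim u'\parallel a$. Then $u<u'\cup a$, so $L_2\in\mathcal K$. By Lemma 5.3, $\mathcal K$ contains all spaces.

- $D_2\in\mathcal K$ and $I_2,L_2\notin\mathcal K$. In a member with at least two points, each point is incomparable with its complement, hence open. So all members are discrete. Splitting points according to $D_2$ gives all sizes.

- $D_2,L_2\in\mathcal K$ and $I_2\notin\mathcal K$. By Lemmas 5.5–5.7, either $\mathcal K$ is the class of antimatroids, or all its members are ranked. In the second case, splitting a point according to $D_2$ enlarges its layer by one. Starting from the linear spaces, we obtain all ranked spaces. ∎

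We now show that amalgamation does hold in the classes found.

**Proposition 5.9** *(i) In each of the nine classes, any two reductions with a common target have an amalgam.*

*(ii) The spaces $I_k\oplus Y$ with $k\ge1$ form a total class. So do the antimatroids $D_k\oplus Y$ with $k\ge1$.*

*Proof.* (i) Let $f_i:X_i\to X$ be reductions, with $X_1,X_2$ disjoint. For the last two classes, the larger of $X_1,X_2$ is an amalgam.

For the others, let $U$ consist of the pairs $(y_1,y_2)$ with $f_1(y_1)=f_2(y_2)$, both defined, together with the points of each $X_i$ at which $f_i$ is undefined. Let $g_i:U\to X_i$ be the partial projections, so that $f_1g_1=f_2g_2$. Call open sets $\alpha_1\subseteq X_1$ and $\alpha_2\subseteq X_2$ *matching* if they have the same image. For matching sets, let $\alpha_1*\alpha_2$ consist of the elements of $U$ whose components lie in $\alpha_1\cup\alpha_2$. Then $g_i[\alpha_1*\alpha_2]=\alpha_i$.

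*All, discrete and indiscrete spaces.* For all spaces, take the unions of the sets $\alpha_1*\alpha_2$ as open. In the other two cases, make $U$ discrete or indiscrete.

*Nested spaces.* We walk through matching pairs from $(\emptyset,\emptyset)$ to $(X_1,X_2)$. If one coordinate can advance to the next open set without changing its image, advance it. Otherwise advance both, so that both images become the next open set of $X$. The sets $\alpha_1*\alpha_2$ along the walk form a chain, which gives a nested amalgam.

*Ranked spaces.* Reductions act on layers in the same way for ranked and for nested spaces. So the layers just constructed also give a ranked amalgam.

*Linear spaces.* At each step of the walk, choose an element of $\alpha_1*\alpha_2$ having the newly added point or points among its components. This is possible because, when both coordinates advance, the two new points have the same image. The list of chosen elements is a linear amalgam.

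*Antimatroids.* The image of a basic list is basic. Conversely, every basic list $\sigma$ of $X$ lifts to each $X_i$. Indeed, for each initial segment $\beta$ of $\sigma$, take the union of the open sets of $X_i$ whose image is included in $\beta$. These unions have the images $\beta$ and form a chain. By Lemma 2.2, the chain extends to a basic list, whose image is $\sigma$. Now form the linear amalgam of every pair of basic lists with the same image, and take the sum of these amalgams.

(ii) Let $f_i:T_i\oplus Y_i\to T\oplus Y$ be quotient maps, where $T_1,T_2,T$ are non-empty and all indiscrete or all discrete. The first summand is the union of the minimal non-empty open sets, so $f_i[T_i]=T$. Each $f_i$ restricts to a reduction $Y_i\to Y$, undefined where its value lies in $T$.

Amalgamate these reductions as in (i), obtaining $U'$. Let $T'$ be the pullback of $T_1$ and $T_2$ over $T$, made indiscrete or discrete accordingly. If an element of $U'$ is a copy of a single point $y_1$ with $f_1(y_1)\in T$, let $g_2$ send it to any point of $T_2$ with that image. Proceed symmetrically for $g_1$. Then $T'\oplus U'$ is an amalgam by quotient maps. ∎

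## 6 The logics with interpolation

**Theorem 6.1** *Exactly nine consistent centered non-iterative logics have interpolation:*

| Logic | Frames $X^\bullet$, with $X$ |
|---|---|
| $\mathsf{NC}_\preccurlyeq$ | arbitrary |
| $\mathsf{PC}$ | an antimatroid |
| $\mathsf{VC}$ | ranked |
| $\mathsf{VC}_\preccurlyeq$ | nested |
| $\mathsf{C2}$ | linear |
| $\mathsf{NC}_\preccurlyeq+\mathsf{dis}$ | discrete |
| $\mathsf{NC}_\preccurlyeq+\mathsf{ind}$ | indiscrete |
| $\mathsf{NC}_\preccurlyeq+\mathsf{dis}+\mathsf{ind}$ | of size at most one |
| $\mathsf{NC}_\preccurlyeq+\mathsf{triv}$ | empty |

*Moreover, if $\Lambda$ is any non-iterative logic with interpolation, then $\Lambda+\mathsf t+\mathsf w+\mathsf c$ is inconsistent or one of these nine.*

*Proof.* The nine logics are distinct and have interpolation, by Lemma 3.2, Theorems 3.3 and 4.2, and Proposition 5.9(i). It remains to prove the last statement. By Theorem 5.8, it suffices to show that $\mathcal K=\{X\mid X^\bullet\in\mathcal C_\Lambda\}$, if non-empty, is a splitting class.

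The class $\mathcal K$ is closed under reducts. Let $Y\to X$ be a reduction and $Z\to X$ a quotient map in $\mathcal K$. By Theorem 4.2, there is an amalgam $g_1:\mathbf Q\to Y^\bullet$, $g_2:\mathbf Q\to Z^\bullet$ in $\mathcal C_\Lambda$. Passing to an image, we may assume that $(g_1,g_2)$ is injective.

Since $Z\to X$ is total, $g_1(q)=o$ implies $g_2(q)=o$. Hence $g_1^{-1}(o)=\{o\}$. As $Y^\bullet$ is centered, it follows that $\{o\}$ is the least non-empty open set of $\mathbf Q$. Thus $\mathbf Q=U^\bullet$ for some $U\in\mathcal K$, as required. ∎

Six of the nine classes consist of antimatroids, which gives the result for the conditional language.

**Corollary 6.2** *Exactly six consistent non-iterative extensions of $\mathsf{PC}$ have interpolation: $\mathsf{PC}$, $\mathsf{VC}$, $\mathsf{C2}$, $\mathsf{PC}+\mathsf{dis}$, $\mathsf{C2}+\mathsf{dis}$, and the logic of the material conditional.*

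In the last three, $A>B$ is equivalent to $(A\wedge B)\vee\Box(A\to B)$.

**Corollary 6.3** *It is decidable, given a finite set $\Gamma$ of flat formulas, whether $\mathsf{NC}_\preccurlyeq+\Gamma$ has interpolation.*

*Proof.* A flat formula in $k$ variables that fails in a local frame fails in an image with at most $2^k$ points. So inclusion between finitely axiomatised non-iterative logics is decidable. Compare the given logic with the nine and with the inconsistent logic. ∎

Without centering, one additional logic appears in each of the two principal intervals.

**Theorem 6.4** *Let $\Lambda$ be non-iterative.*

*(i) If $\mathsf N_\preccurlyeq\subseteq\Lambda\subseteq\mathsf V_\preccurlyeq$, then $\Lambda$ has interpolation iff it is $\mathsf N_\preccurlyeq$, $\mathsf N_\preccurlyeq+\mathsf{min}$ or $\mathsf V_\preccurlyeq$.*

*(ii) If $\mathsf{PCL}\subseteq\Lambda\subseteq\mathsf V$, then $\Lambda$ has interpolation iff it is $\mathsf{PCL}$, $\mathsf{PCL}+\mathsf{pres}$ or $\mathsf V$.*

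*Proof.* For the six listed logics, membership in $\mathcal C_\Lambda$ depends only on the support. By Proposition 5.9, the non-empty supports form a total class. Given two morphisms with a common target of non-empty support, amalgamate their restrictions to the supports, obtaining $U$. Then $U^\circ$ amalgamates the morphisms. The case of empty support is trivial. So the six logics have interpolation. The supports $D_2$ and $1\oplus D_2$ separate those in (i), and $1+L_2$ and $1\oplus(1+L_2)$ separate those in (ii).

Conversely, let $\Lambda$ lie in one of the intervals and have interpolation. Let $\mathcal S$ be the class of non-empty supports of members of $\mathcal C_\Lambda$. Suppose $\mathbf P\in\mathcal C_\Lambda$ has support $X\in\mathcal S$. Amalgamate $\mathbf P$ with $1^\circ\in\mathcal C_\Lambda$ over their common one-point image. The amalgam has the form $U^\circ$, and $X$ is a quotient of $U$. So $X^\circ\in\mathcal C_\Lambda$, and every frame with support $X$ is an image of $X^\circ$. Thus $\mathcal S$ determines $\Lambda$. Amalgamating frames of the form $X^\circ$ shows that $\mathcal S$ is a total class.

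Let $T_k$ denote $I_k$ in case (i) and $D_k$ in case (ii). If some member of $\mathcal S$ is not of the form $T_k\oplus Y$ with $k\ge1$, then $\Lambda$ is the lower endpoint, by Lemma 5.3 or 5.4.

Otherwise, each member is $T_k\oplus Y$ with $Y$ in
$$\mathcal K=\{Y\mid1\oplus Y\in\mathcal S\}=\{Y\mid Y^\bullet\in\mathcal C_\Lambda\}.$$
By Theorem 6.1, in case (i) $\mathcal K$ is the class of nested spaces or of all spaces. In case (ii) it is the class of ranked spaces or of antimatroids. The first alternative makes $\Lambda$ the upper endpoint.

Under the second alternative, let $Y\in\mathcal K$ be non-empty. In $1\oplus Y$, split the first point according to $T_k\oplus1\in\mathcal S$. In the induced space, every open set meeting $Y$ includes $T_k$, and the open sets missing $Y$ are those of $T_k$. So this space is $T_k\oplus Y$. Hence $\Lambda$ is $\mathsf N_\preccurlyeq+\mathsf{min}$ or $\mathsf{PCL}+\mathsf{pres}$, respectively. ∎

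Both additional logics have a natural meaning. The axiom $\mathsf{min}$ says that the monotonic modality $\neg(\neg A\preccurlyeq\top)$ of [3] is closed under conjunction. The axiom $\mathsf{pres}$ is the conditional form of the preservation postulate of belief revision [7].

**Example 6.5** *Disjunctive rationality* is the axiom $(A\vee B>C)\to(A>C)\vee(B>C)$, and *negation rationality* is its restriction to incompatible $A,B$ [10]. The first says that $e(a\cup b)$ includes $e(a)$ or $e(b)$, and it is valid in $(1+L_2)^\bullet$. Both fail in $(L_2+L_2)^\bullet$. With chains $x'<x$ and $y'<y$, take $A=\{x,y'\}$, $B=\{x',y\}$ and $C=\{x,y\}$.

None of the nine classes contains $1+L_2$ without containing $L_2+L_2$. So adding either postulate to $\mathsf{PCL}$ or to $\mathsf{PC}$ gives a logic without deductive interpolation.

## 7 Conclusions

Among the consistent centered non-iterative logics, and apart from four degenerate cases, interpolation selects exactly the semantics already in use: neighbourhoods, partial orders, total preorders and linear orders. The logic of [3] provides a single lattice in which all of them occur.

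The combinatorial part of the proof concerns amalgamation of surjections, as in projective Fraïssé theory [8]. It is similar in spirit to the classifications of homogeneous partial orders [18] and semilattices [4]. Those results concern embeddings, whereas here the Boolean algebra of propositions must be amalgamated together with the ordering.

Two restrictions remain. Without centering, we have a complete list for the two intervals of Theorem 6.4, and elsewhere only the criterion of Theorem 4.2 and the necessary condition of Theorem 6.1. We do not know whether only finitely many non-iterative extensions of $\mathsf N_\preccurlyeq$ have interpolation. Iterative axioms, including uniformity and absoluteness, are not covered, and they do give further examples: $\mathsf{NC}_\preccurlyeq+\mathsf{dis}$ is a notational variant of $\mathsf{KT}$, so its extensions include $\mathsf{S4}$ and $\mathsf{S5}$. It would also be interesting to find analytic calculi, in the style of [3], for $\mathsf N_\preccurlyeq+\mathsf{min}$ and $\mathsf{PCL}+\mathsf{pres}$.

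## References

[1] Akbar Tabatabai, A., R. Iemhoff and R. Jalali, *Uniform Lyndon interpolation for basic non-normal modal and conditional logics*, arXiv:2208.05202.

[2] Burgess, J. P., *Quick completeness proofs for some logics of conditionals*, Notre Dame Journal of Formal Logic 22 (1981).

[3] Dalmonte, T. and M. Girlando, *Comparative plausibility in neighbourhood models: axiom systems and sequent calculi*, Advances in Modal Logic 14 (2022), arXiv:2210.10480.

[4] Droste, M., D. Kuske and J. K. Truss, *On homogeneous semilattices and their automorphism groups*, Order 16 (1999).

[5] Edelman, P. H. and R. E. Jamison, *The theory of convex geometries*, Geometriae Dedicata 19 (1985).

[6] Friedman, N. and J. Y. Halpern, *On the complexity of conditional logics*, KR 1994.

[7] Gärdenfors, P., *Knowledge in Flux*, MIT Press, 1988.

[8] Irwin, T. and S. Solecki, *Projective Fraïssé limits and the pseudo-arc*, Transactions of the AMS 358 (2006).

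[9] Kraus, S., D. Lehmann and M. Magidor, *Nonmonotonic reasoning, preferential models and cumulative logics*, Artificial Intelligence 44 (1990).

[10] Lehmann, D. and M. Magidor, *What does a conditional knowledge base entail?*, Artificial Intelligence 55 (1992).

[11] Lellmann, B. and D. Pattinson, *Sequent systems for Lewis' conditional logics*, JELIA 2012.

[12] Lewis, D., *Counterfactuals*, Blackwell, 1973.

[13] Lewis, D., *Intensional logics without iterative axioms*, Journal of Philosophical Logic 3 (1974).

[14] Maksimova, L. L., *Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras*, Algebra and Logic 16 (1977).

[15] Marti, J. and R. Pinosio, *A discrete duality between nonmonotonic consequence relations and convex geometries*, Order 37 (2020).

[16] Rosella, G. and Y. Weiss, *Post completeness in conditional logic*, arXiv:2607.21320.

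[17] Santschi, S. and N. C. Vooijs, *Interpolation above S4*, arXiv:2604.22020.

[18] Schmerl, J. H., *Countable homogeneous partially ordered sets*, Algebra Universalis 9 (1979).

[19] Seifan, F., L. Schröder and D. Pattinson, *Uniform interpolation in coalgebraic modal logic*, CALCO 2017.

[20] Stalnaker, R., *A theory of conditionals*, in: Studies in Logical Theory, Blackwell, 1968.

[21] Visser, A., *Uniform interpolation and layered bisimulation*, in: Gödel '96, Lecture Notes in Logic 6, 1996.
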